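# Learning with the Help of Irrelevant Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether irrelevant attributes can be of use to a learner. We consider membership queries with persistent noise, where repeating a query gives no new information. An irrelevant attribute lets the learner ask the same question in another form, but the learner does not know which attributes are irrelevant. We determine how many there must be before the noise ceases to matter.

Let $n$ be the number of attributes and $s$ the size of the target. We show that every projection and embedding-closed class that is learnable in the mistake-bound model with membership queries remains learnable under persistent noise, provided that $\log\log(ns)+c$ attributes are irrelevant. The constant $c$ depends on the class, and if one-way functions exist then no single constant works for all classes. With membership queries alone the answer is very different. There $O(\sqrt{n\log(ns)})$ irrelevant attributes suffice, and under the hypergraph planted clique conjecture $n^{1/2-\epsilon}$ do not, even for monotone disjunctions.

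## 1 Introduction

Irrelevant attributes are usually counted as a cost. Blum, Hellerstein and Littlestone [7] showed that membership queries make this cost small for every learnable class that is closed under projections and embeddings. This paper asks whether, for the same classes, irrelevant attributes can be a benefit. Suppose that the membership oracle is wrong on a random set of instances, and always repeats its errors. A learner who knew some irrelevant attributes could vary them and take a vote. Our learner is not told which attributes are irrelevant, and cannot add any of its own. If most attributes are irrelevant, a vote among random neighbors of the query still works. But what if nearly all of them are relevant? How few irrelevant attributes are enough to cancel the noise? To our knowledge this question has not been studied.

Persistent noise was introduced by Goldman, Kearns and Schapire [9], and the related *incomplete* oracle, which withholds a random set of answers, by Angluin and Slonim [3]. Algorithms are known for particular classes and distributions [3, 9, 13]. However, Feldman and Shah [8] showed under cryptographic assumptions that some learnable classes become unlearnable with such oracles. There are general transformations for projection-closed classes, due to Bisht, Bshouty and Khoury [5] and, in attribute-efficient form, to Bennet and Bshouty [4]. Their cost is polynomial in the number of corrupted instances, which here is exponential. Alon and Weinstein [1] correct functions of $r$ variables when an adversary corrupts a fraction of the instances that is exponentially small in $r$. Hassidim and Singer [11] average persistent noise over subcubes of dimension $O(\log\log n)$ in submodular optimization, where the directions of the subcube can be chosen freely. For us the difficulty is to find the directions.

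### 1.1 The models

We use the models of [7]. The target $f$ is a boolean function of $n$ variables. It has size $s$ and depends on $r$ of the variables. The other variables are *irrelevant*. The learner is given neither $r$ nor $s$.

In the MBQ model the learner sees a sequence of instances, predicts the value of $f$ on each, and is then told that value. Between these *trials* it may make membership queries. Its *cost* is the number of mistakes plus the number of queries. A class is *learnable* if some deterministic algorithm has cost, and time per trial, polynomial in $n$ and $s$. The IMBQ model is the version with infinitely many variables, in which an instance is a finite list of the variables set to 1. There $m$ denotes the length of the longest list presented. In the QU model there are only membership queries, and the learner must output in polynomial time an efficiently evaluable representation of $f$.

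Under *persistent noise* of rate $\eta$, queries are answered by a function $g$ obtained by flipping each value of $f$ independently with probability $\eta$. As in [3], the feedback in trials remains correct, and instances are chosen by an on-line adversary. The adversary knows $f$ and everything that has happened so far, but not the noise at points yet to be queried. Our algorithms need only a constant upper bound $\eta_0<1/2$ on $\eta$.

We say that $j(n,s)$ *irrelevant attributes suffice* for a class if some randomized algorithm with access to $g$ meets the polynomial bounds of the model, with probability at least $9/10$, on every target with at least $j(n,s)$ irrelevant variables.

### 1.2 Informal statement of results

A class is *projection and embedding-closed* (p.e.c.) if it is closed under fixing variables to constants, renaming variables, and adding irrelevant variables. None of these operations may increase the size.

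Our main result is that $\log\log(ns)+O(1)$ irrelevant attributes suffice for every p.e.c. class learnable in the MBQ model (Theorem 1). Up to the additive constant, this is the number that voting would need if the irrelevant attributes were identified in advance. The algorithm can also be made attribute-efficient, and in the IMBQ model it needs no condition on the target (Theorem 3).

The bound is optimal. If one-way functions exist, then for every constant $c$ there is a learnable p.e.c. class for which $\log\log(ns)+c$ irrelevant attributes do not suffice (Theorem 7). In particular, the separation of Feldman and Shah holds even among p.e.c. classes.

In the QU model, $O(\sqrt{n\log(ns)})$ irrelevant attributes suffice for every learnable class (Theorem 4). Under the hypergraph planted clique conjecture the exponent $1/2$ is optimal (Theorem 10). This obstacle is computational, since with slightly superpolynomial time $O(\log\log(ns))$ again suffice (Theorem 6).

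The upper bounds also hold for the incomplete oracle, because missing answers can be filled in by coin flips. So does Theorem 7. We have not tried to optimize the polynomials. We leave open what happens if the noise rate varies from point to point, or if the adversary knows all of the noise in advance.

## 2 Additional Definitions

Logarithms are to base 2. We assume $n,m\ge4$ and $s\ge2$, and we put $\gamma=1-2\eta_0$. We write $x\oplus U$ for the instance $x$ with the variables in $U$ flipped. For a set $J$ of variables, the *$J$-fiber* through $x$ is $\{x\oplus U:U\subseteq J\}$.

Given the history, the noise bits at unqueried points are independent and have rate $\eta$. By Hoeffding's inequality, the probability that at least half of $t$ such points are flipped is at most $e^{-\gamma^2t/2}$.

As in [7], we may assume that a noise-free MBQ algorithm $\mathcal A$ is *conservative*, meaning that it forgets every trial on which it predicted correctly. A *run* of $\mathcal A$ with budget $Q$ is a simulation in which we supply the answers. Its *record* is the list of labeled instances given to $\mathcal A$ as answers to queries or as mistakes. The run *fails* if the record reaches $Q$ entries, if $\mathcal A$ takes more than $Q$ steps in a trial, or if $\mathcal A$ breaks the protocol. If $Q$ exceeds the cost and time bounds of $\mathcal A$ for some concept, then the record of a failed run is inconsistent with that concept.

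## 3 Transformation of a noise-free MBQ algorithm

**Theorem 1** *Let $C$ be a p.e.c. class that is learnable in the MBQ model. There is a constant $c$, depending on $C$ and $\eta_0$, such that $\log\log(ns)+c$ irrelevant attributes suffice for $C$ in the MBQ model.*

As in [2, 7], we keep a set $G$ of variables that may be irrelevant and try to learn a projection onto the others. Without noise, each failure exposes a relevant variable in $G$. With noise, we will show that each failure gives a little statistical evidence against one. After enough failures we can delete a variable from $G$ safely, and once $G$ is small we can search it exhaustively. Persistence complicates this plan, because the adversary can steer us toward noise that we have already seen. We therefore collect evidence only at new points.

Let $k=|G|$. Write instances as $(y,u)$, where $u$ assigns $G$ and $y$ assigns the other variables. Let $Z$ be the set of all points queried so far.

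A *probe* from $(y,u)$ flips all the variables of $G$, one at a time and in uniformly random order. This gives a path of $k+1$ points. If the path meets $Z$, the probe is void and makes no queries. Otherwise it queries the whole path. The *score* $D_v$ of a variable $v\in G$ is 1 if the probe is not void and flipping $v$ changed the value of $g$. Otherwise $D_v=0$.

The *load* of $(y,u)$ is the expected number of points of the path that lie in $Z$. It is easily computed, since
$$\lambda(y,u)=\sum_{u':\,(y,u')\in Z}\binom{k}{\mathrm{dist}(u,u')}^{-1},$$
where dist is Hamming distance.

**Lemma 2** *(a) The loads of all instances sum to $(k+1)|Z|$.*

*(b) Let $w\in G$ be irrelevant, and let $\epsilon=\Pr_{u'}[f(y,u')\ne f(y,u)]$ for uniform $u'$. For a probe from $(y,u)$, put $W=\sum_{v\in G}(D_v-D_w)$. Given the history, $\mathbf E[W]\ge\gamma^2(\epsilon-\lambda(y,u))$.*

We prove the lemma at the end of this section.

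**Proof of Theorem 1 (given Lemma 2):** Let $\mathcal A$ learn $C$ without noise. The new algorithm stores every instance on which it errs, and consults this table before predicting. Its mistakes therefore occur at distinct instances. It keeps a budget $Q$ for the runs of $\mathcal A$. Initially $Q=\max(n,Q_0)$, where $Q_0$ is a large constant depending on $\gamma$. Call an instance *crowded* if its load exceeds $1/(4Q)$.

1. Let $G$ be the set of all variables, and let $j=\lceil\log(18\gamma^{-2}\ln Q)\rceil$.

2. While $|G|>16\log Q$, perform a *phase*. A phase consists of $Q^4$ runs of $\mathcal A$ on the variables outside $G$, each starting when the previous one fails.
   - If $\mathcal A$ queries $y$, answer with the majority value of $g$ at $Q$ independent uniform points $(y,u)$. Then probe from one more uniform point $(y,u)$.
   - Given an instance $(y,u)$, use the prediction of $\mathcal A$ on $y$. If it is wrong and $(y,u)$ is crowded, let $\mathcal A$ forget the trial. If it is wrong and $(y,u)$ is not crowded, report the mistake to $\mathcal A$ and probe from $(y,u)$.

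   At the end of the phase, delete from $G$ a variable whose total score in the phase is highest.

3. For each $J\subseteq G$ of size $j$ in turn, run $\mathcal A$ on all $n$ variables until the run fails. Report all mistakes to $\mathcal A$, and answer each query $x$ with the majority value of $g$ on the $J$-fiber through $x$.

4. Double $Q$ and return to step 1.

First we bound the cost for one value of $Q$, whatever the noise may be. The records in step 2 have at most $Q^6$ entries in all, and each entry causes at most $3Q$ queries. For large $Q_0$ we have $(16\log Q)^j\le Q$, so step 3 makes at most $Q^3$ queries and $Q^2$ mistakes. Including the smaller budgets, we always have $|Z|\le5Q^7$.

During a phase $G$ is fixed and loads only increase. By Lemma 2(a), at most $4Q(n+1)\cdot5Q^7\le40Q^9$ instances are ever crowded in the phase, and each causes at most one mistake. The cost for budget $Q$ is thus $O(Q^{10})$, and the time per trial is polynomial in $Q$.

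Now let $Q$ be the first budget that exceeds the cost and time bounds of $\mathcal A$ for $n$ variables and size $s$. It is polynomial in $ns$, so the corresponding $j$ is at most $\log\log(ns)+c$ for a constant $c$. Fix a set $T$ of $j$ irrelevant variables. It remains to show that with this budget we are unlikely to reach step 4. We bound three ways in which things can go wrong.

*Answers in step 2.* For an entry $(y,b)$ of a record, let $\epsilon(y,b)=\Pr_u[f(y,u)\ne b]$. Call an answer $b$ to a query $y$ *fair* if $\epsilon(y,b)\le3/4$. At most $Q^7$ points are sampled for votes, each from a set of more than $Q^{16}$ points. The probability that any of them was queried before is at most $5/Q^2$. Outside this event, the bits in each vote can be coupled with independent noisy samples of $f(y,\cdot)$. Such a sample equals an unfair value with probability at most $1/2-\gamma/4$. Hence all answers are fair, except with probability $5/Q^2+Q^6e^{-\gamma^2Q/8}$.

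*Deletions in step 2.* Fix a phase and a variable $w\in T\cap G$. Each entry $(y,b)$ of a record is followed by one probe. We claim that, unless the entry is an unfair answer, this probe satisfies
$$\mathbf E[W\mid\text{history}]\ge\gamma^2\left(\frac{\epsilon(y,b)}2-\frac1{4Q}\right).\tag{1}$$
For a reported mistake this follows from Lemma 2(b), since $b=f(y,u)$ and $(y,u)$ is not crowded. For a query, average Lemma 2(b) over $u$. The mean of $\epsilon$ is $2\epsilon(y,b)(1-\epsilon(y,b))\ge\epsilon(y,b)/2$. The mean load is at most $(k+1)|Z|/2^k\le1/(4Q)$. This proves (1).

Consider a failed run with record $(y_1,b_1),(y_2,b_2),\ldots$. For *every* $u$, the projection $f(\cdot,u)$ belongs to $C$ and has size at most $s$, so the record is inconsistent with it. Averaging over $u$ gives
$$\sum_i\epsilon(y_i,b_i)\ge1.$$
The record has at most $Q$ entries. If its answers are fair, the conditional means in (1) therefore sum to at least $\gamma^2/4$. Over a completed phase they sum to at least $\gamma^2Q^4/4$.

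If $w$ is deleted, its score is at least the average score, so the values of $W$ in the phase sum to at most 0. The differences $W-\mathbf E[W\mid\text{history}]$ then sum to at most $-\gamma^2Q^4/4$. They form a martingale difference sequence with at most $Q^5$ terms, each bounded by $2Q$ in absolute value. By Azuma's inequality, such a sum has probability at most $e^{-\gamma^4Q/128}$. Summing over phases and over $w$, the probability that all answers are fair but a member of $T$ is deleted is at most $Q^2e^{-\gamma^4Q/128}$.

*Answers in step 3.* Call a $T$-fiber *bad* if at least half its points are flipped. Just before the algorithm first queries a point of a fiber, under any budget, all the noise on that fiber is independent of the history. So the $i$th fiber touched is bad with probability at most $\exp(-\gamma^22^j/2)\le Q^{-9}$. Except with probability $5/Q^2$, no bad fiber is touched.

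For large $Q_0$ these probabilities total at most $1/Q$. Outside them, if step 3 is reached then $T\subseteq G$. If the run with $J=T$ is reached, all its answers are correct and it never fails. Thus step 4 is not reached. □

**Proof of Lemma 2:** For each $i=0,\ldots,k$, a point of $Z$ contributes $\binom ki^{-1}$ to the loads of exactly $\binom ki$ instances. This proves (a).

For (b), condition on a path that avoids $Z$, and put $p=2\eta(1-\eta)$. The mean of $D_v$ is $1-p$ if flipping $v$ changes $f$ along the path, and $p$ otherwise. In particular $D_w$ has mean $p$. Since $1-2p=(1-2\eta)^2\ge\gamma^2$, the mean of $W$ is nonnegative, and it is at least $\gamma^2$ if $f$ is not constant on the path. A void probe has $W=0$.

Let $i$ be an independent binomial$(k,1/2)$ variable. The point reached after $i$ steps of the random path is uniform among the points $(y,u')$. Hence $f$ is nonconstant on the path with probability at least $\epsilon$. The path meets $Z$ with probability at most $\lambda(y,u)$, and (b) follows. □

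## 4 Keeping Attribute Efficiency in the MBQ and IMBQ Models

The algorithm above has cost polynomial in $n$. When $n$ is much larger than $r$, a simple vote among neighbors can replace it.

**Theorem 3** *In Theorem 1, the cost can be made $\mathrm{poly}(r,s)\log n\log\log n$. In the IMBQ model with persistent noise, the same class can be learned with probability $9/10$ at cost $\mathrm{poly}(r,s)\log m\log\log m$, with no condition on the target.*

**Proof:** By Theorem 5 of [7], a p.e.c. class learnable in the MBQ model has a polynomial-time algorithm $\mathcal B$ whose cost is below some $L^*=\mathrm{poly}(r,s)\log n$. Let $L_0$ be a large constant. We may assume $L^*\ge r+s+L_0$.

For $L=L_0,2L_0,\ldots$, as long as $L^5\le n$, start $\mathcal B$ afresh. Stop it when its cost reaches $L$ or it exceeds its time bound for size $L$. Answer a query $x$ with the majority value of $g$ at $\lceil4\gamma^{-2}\ln L\rceil$ points $x\oplus\{v\}$, where each $v$ is uniform among the first $L^5$ variables.

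Stage $L$ makes at most $L^2$ queries, and at most $2L^2$ have been made by its end. If $L\ge r$, a sampled $v$ is relevant, or leads to a point already queried, with probability at most $3/L^3$. A vote on new points in irrelevant directions errs with probability at most $L^{-2}$. So stage $L$ gives a wrong answer with probability at most $4/L$. Except with probability $8/L_0$, all stages with $L\ge r$ give only correct answers. In that case the first stage with $L\ge L^*$ is never stopped, and the cost is $O(L^*\log L^*)$.

If $L^5$ exceeds $n$ before that stage starts, then $n<(2L^*)^5$, so $n$ is polynomial in $r$ and $s$. We then switch to the algorithm of Theorem 1. At most $n$ queries have been made, and including them in $Z$ preserves the bound $|Z|\le5Q^7$.

In the IMBQ model, take $\mathcal B$ from Theorem 6 of [7], which gives cost $\mathrm{poly}(r,s)\log m$, and never switch. □

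## 5 Removing Noise with Membership Queries Only

In Section 3, rare behavior of the target could be ignored until a mistake showed us where to probe. A QU algorithm has no such help, so we correct each query separately. No closure property is needed in this section.

**Theorem 4** *If $C$ is learnable in the QU model, then for some constant $c$, $c\sqrt{n\log(ns)}$ irrelevant attributes suffice for $C$ in that model.*

The theorem rests on the following lemma.

**Lemma 5** *There is a polynomial-time procedure, with inputs $x$ and $k$ and with access to $g$, that has the following property. If $f$ has $j\ge\max(k,2)$ irrelevant variables, it returns $f(x)$ except with probability*
$$n\exp\left(-\frac{\gamma^4j^4}{16n^2}\right)+e^{-\gamma^2k/2}.$$

**Proof:** For each variable $v$, count the two-element sets $U$ not containing $v$ for which $g(x\oplus U)\ne g(x\oplus U\oplus\{v\})$. Select $k$ variables with the lowest counts, and return the majority of their values $g(x\oplus\{v\})$.

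Each count is a sum of at most $n^2/2$ independent bits. All irrelevant variables have the same mean count $\mu$. Suppose $f(x\oplus\{v\})\ne f(x)$. Then flipping $v$ also changes $f$ at $x\oplus U$ for every pair $U$ of irrelevant variables. So the mean count of $v$ is at least $\mu+\gamma^2\binom j2\ge\mu+\gamma^2j^2/4$.

By Hoeffding's inequality, except with the first probability in the statement, every such $v$ has a higher count than every irrelevant variable. All selected variables then satisfy $f(x\oplus\{v\})=f(x)$. The selection uses only points at distance two or three from $x$, so it is independent of the noise in the final vote. □

**Proof of Theorem 4:** Simulate the noise-free algorithm, and answer its $i$th query by Lemma 5 with $k_i=\lceil2\gamma^{-2}\ln(40i^2)\rceil$. As long as the answers are correct, the queries form a sequence of polynomial length that depends only on $f$. We may therefore take a union bound over this sequence.

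If $j\ge c\sqrt{n\log(ns)}$, then $j\ge j^2/n\ge c^2\log(ns)$. For large $c$ this gives $j\ge k_i$ for every query, and the first error terms sum to at most $1/20$. The second error terms also sum to at most $1/20$. □

**Theorem 6** *If $C$ is learnable in the QU model and time $\mathrm{poly}(s)\,n^{O(\log\log(ns))}$ is allowed, then $2\log\log(ns)+O(1)$ irrelevant attributes suffice.*

**Proof:** For the $i$th query $x$, put $k=\lceil2\log\log(2ni)+c\rceil$, where $c$ is a large constant. Let $\mu_J(x')$ be the average of $g$ on the $J$-fiber through $x'$. Compute it for all sets $J$ of size $k$ and all $x'$ within distance $k$ of $x$. Each of these averages differs from its mean by less than $\gamma/4$, except with total probability $2(n+1)^{2k}\exp(-\gamma^22^k/8)\le1/(20i^2)$.

Say that $J$ *passes* if, for every $J'$ of size $k$, the numbers $\mu_{J'}(x\oplus U)$ with $U\subseteq J$ are within $\gamma/2$ of each other. A set $T$ of $k$ irrelevant variables passes. Conversely, if $J$ passes, then taking $J'=T$ shows that $f$ is constant on the $J$-fiber through $x$. So rounding $\mu_J(x)$, for any $J$ that passes, gives $f(x)$. The union bound over queries is as in Theorem 4. □

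## 6 Lower Bounds

In this section the noise rate is any fixed $\eta\in(0,1/2)$, and it may be known to the learner.

### 6.1 The MBQ model

**Theorem 7** *Suppose that one-way functions exist. For every constant $c\ge0$ there is a p.e.c. class that is learnable in the MBQ model, but for which $\log\log(ns)+c$ irrelevant attributes do not suffice.*

In the spirit of [8], we store the key of a pseudorandom function in the target, in a form that noise destroys. Closure under projection means that the key cannot be kept in any one place: every projection must either contain a whole copy or be easy for another reason. To prevent a key from being hidden by its own output, we use keys that reveal only later keys, an idea from Blum [6].

If one-way functions exist, there is a family of functions $\Phi_K$, with $b$-bit keys, $(b+1)$-bit inputs and $b$-bit outputs, that is computable in polynomial time and that no polynomial-time algorithm with oracle access can distinguish from a random function [10, 12].

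Put $\kappa=6\cdot2^c\log(1/(2\eta))$, and fix an integer $a\ge\max(6,2\kappa+2)$. The construction has parameters $e\ge1$ and $b$. We put $d=ae$ and $q=b^e$, and we require $b$ to be a power of two with $b\ge4^d$. Note that $b^d=q^a$, so $(2d)^d$ and $4^d$ are bounded by a fixed polynomial in $q$.

**The table.** Consider the grid $\{0,\ldots,q-1\}^d$. Its points can be written in $b$ bits. The *level* of a point is the sum of its coordinates. A *shape* is a vector $(e_1,\ldots,e_d)$ of integers between 0 and $e$ with sum $d$. For each shape, tile the grid by *bricks* with sides $b^{e_1},\ldots,b^{e_d}$.

There are fewer than $4^d$ shapes, so we can give each its own residue modulo $4^d$. The *page* of a brick is the set of its points whose level has the residue of its shape. Pages are pairwise disjoint. Each has $b^d/4^d$ points, since some side of its brick is divisible by $4^d$. Split each page, in lexicographic order, into $2b$ equal *groups*. A group has at least $b^{d/2}=q^{a/2}$ points. The *height* of a page is the level of the top corner of its brick.

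Given a key $K_0$, let $K_{h+1}=\Phi_{K_h}(*)$, where $*$ is an input that represents no grid point. The *message* of a page of height $h$ is the $2b$-bit string consisting of $K_{h+1}$ and the bottom corner of its brick.

We define a table $\tau$ on the grid. In the $i$th group of a page of height $h$, each point $z$ except the last gets the first bit of $\Phi_{K_h}(z)$. The last point gets the value that makes the parity of the group equal to the $i$th bit of the message. Points in no page get 0. Observe that $K_h$ determines $\tau$ at any point of level at least $h$, in time polynomial in $q$.

**The class.** Take $d$ blocks of variables $x_{i,1},\ldots,x_{i,q-1}$. An assignment *codes* the grid point $z$ if each block $i$ consists of $z_i$ ones followed by zeros. With the convention $x_{i,0}=1$, let
$$\beta(x)=\sum_{i=1}^d\sum_{t=0}^{q-2}x_{i,t}\,x_{i,t+1}\pmod 2.$$
Let $F(x)=\beta(x)\oplus\tau(z)$ if $x$ codes $z$, and let $F(x)=\beta(x)$ if $x$ codes no point. The term $\beta$ will reveal the order of the variables after they have been renamed.

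Let $C$ consist of all embeddings of projections of such functions $F$, for all $e$, $b$ and $K_0$. The size of a concept is the least $q$ from which it arises. This class is p.e.c., and Theorem 7 follows from the next two lemmas.

**Lemma 8** *$C$ is learnable in the MBQ model without noise.*

**Proof:** First suppose that we can query $\tau$ on a box $B$, that is, a product of intervals. We know coordinates relative to the bottom corner of $B$, but we know neither its position nor which axis is which. We show how to list polynomially many candidates, one of which equals $\tau$ on $B$.

Try all of the at most $d^d$ assignments of axes. Put $V=(2b^2)^d$. If $|B|\le V$, query all of $B$. Otherwise, let $B_t$ be the box at the bottom corner of $B$ obtained by cutting each side to at most $t$ values, and take the least $t$ with $|B_t|>V$. Then $t\ge2$ and $|B_{dt}|\le(2d)^d|B_{t-1}|\le(2d)^dV$, so we can query all of $B_{dt}$.

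The box $B_t$ contains a brick. To see this, let $e_i$ be the largest integer such that side $i$ contains an interval of $b^{e_i}$ values starting at a multiple of $b^{e_i}$. That side has fewer than $2b^{e_i+1}$ values. Hence $V<(2b)^db^{\sum e_i}$, so $\sum e_i>d$, and lowering some of the $e_i$ gives a shape that fits.

Try all possibilities for the shape of this brick, its relative position, and its bottom level modulo $4^d$. For the right choice, the message on its page gives the position of $B$, the height $h$ of the page, and $K_{h+1}$. We can then compute $\tau$ above level $h$. The points of $B$ of level at most $h$ lie in $B_{dt}$ and have been queried. This gives the list.

Now let $f\in C$ be the target. We may assume $O(\log(ns))$ bits of advice: for $Q=2,4,\ldots$, try each string of at most $\log Q$ bits in a run with budget $Q$. Let the advice include $e$ and $b$, with $q=s$. Call a variable of $f$ *live* if it comes from an unfixed variable of $F$, and a *dummy* otherwise. Call an instance *valid* if, together with the fixed values, it codes a grid point. Let $\beta'$ be the corresponding projection of $\beta$.

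If no block has six live variables, $f$ has at most $5d$ relevant variables. In that case we tabulate $f$ on the relevant variables found so far, with the other variables set to 0. Each mistake gives two instances that agree on the variables found and have different values, and a search between them finds another relevant variable. The cost is polynomial because $2^{5d}\le q^3$.

Otherwise, let the advice name the second, fourth and sixth live variables of some block. Set these to 1 and all other variables to 0. The pattern 010101 ensures that no instance within distance two is valid. Since $\beta'$ has degree at most two, querying these instances determines it. Predict with $\beta'$ until a mistake occurs. The instance $x_0$ on which it occurs is valid.

In each block, the variables after the last fixed 1 and before the first fixed 0 are all live. Call them the *active segment*. (If there is no fixed 1 or no fixed 0, the segment extends to that end of the block.) The valid instances are exactly those that have ones followed by zeros on each active segment and agree with $x_0$ on the other live variables.

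Every active variable appears in $\beta'$. Given one, we can read off its segment, which is its connected component, a path, in the graph of quadratic terms. We also obtain the order, because the first variable is the only one in the segment with a linear term.

Keep the active segments and dummies discovered so far. The *current region* consists of the instances that have ones followed by zeros on each known segment, are arbitrary on the known dummies, and agree with $x_0$ elsewhere. These instances are valid and code a box $B$. List the candidates for $\tau$ on $B$. Predict with $\beta'$ outside the region, and with $\beta'$ plus the first remaining candidate inside it.

A mistake inside the region eliminates a candidate. A mistake outside it occurs on a valid instance, which must differ from $x_0$ on an undiscovered variable. That variable is active if it appears in $\beta'$, and is a dummy otherwise. We enlarge the region and make a new list. This happens at most $n$ times, so the cost is polynomial. □

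**Lemma 9** *If $\Phi$ is pseudorandom, then $\log\log(ns)+c$ irrelevant attributes do not suffice for $C$.*

**Proof:** Suppose they do, with cost and time per trial at most $(ns)^{c_1}$. Fix $e$ so that $d-a\ge3c_1+1$, and let $b$ grow. The whole grid now has size polynomial in $b$.

The target is $F$, for a uniform $K_0$, with $j=\lceil\log\log(q^3)+c\rceil$ dummies added. For large $b$ we have $ns\le q^3$, so there are enough irrelevant variables. The adversary presents, in a fixed order, a code for the first point of each page of shape $(1,\ldots,1)$. There are $q^{d-a}\ge q^{3c_1+1}$ of these. By assumption, the learner stays within the bound $q^{3c_1}$ with probability at least $9/10$.

Generate the noise by *erasing* each value with probability $2\eta$ and replacing it with a uniform bit. Call a grid point *hidden* if it is not presented and all $2^j$ instances that code it are erased. Points that are not presented are hidden independently, each with probability $(2\eta)^{2^j}\ge q^{-\kappa}$. Every group has at least $q^{\kappa+1}-1$ points that are not presented. So except with probability $q^d\exp(1-q)=o(1)$, every group contains a hidden point. We abort the experiment if this fails. The experiment can be simulated in polynomial time, and it uses $\tau$ only at points that are not hidden.

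Let $H_h$ be the experiment in which pages of height below $h$ are filled with independent uniform bits, and the other pages are generated from a uniform key $K_h$. Then $H_0$ is the real experiment. In $H_h$, the key $K_h$ occurs in no message and is used only through calls to $\Phi_{K_h}$.

Replace $\Phi_{K_h}$ with a random function. Then $K_{h+1}$ is uniform, and each group in a page of height $h$ is uniform subject to its parity. Since one of its points is hidden, the values used are uniform and independent of the message. The result is therefore distributed as $H_{h+1}$. By the standard hybrid argument, $H_0$ is indistinguishable from $H_{dq}$, in which all pages are uniform.

In $H_{dq}$, a presented point is mispredicted with conditional probability $1/2$ unless a code for it has already been queried. A learner within the bound leaves at least $q^{3c_1+1}-q^{3c_1}$ presented points unqueried. It therefore stays within the bound with probability $o(1)$, a contradiction. □

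The proof is unchanged if the erasures are shown to the learner, so Theorem 7 holds for the incomplete oracle as well.

### 6.2 The QU model

Let $\mathcal G_d(N)$ be the random hypergraph on $N$ vertices in which each set of $d$ vertices is an edge independently with probability $1/2$. Let $\mathcal G_d(N,K)$ be obtained from it by choosing $K$ vertices at random and adding all edges among them. We use the following consequence of the *hypergraph planted clique conjecture* [14, Conjecture 1]. For fixed $d\ge2$ and $\delta>0$, no randomized polynomial-time test distinguishes these distributions with error tending to 0 along an infinite sequence of pairs with $K\le N^{1/2-\delta}$.

The monotone disjunctions, together with the two constant functions, form a p.e.c. class with $s=O(n)$. Without noise it is learnable from $n+1$ queries.

**Theorem 10** *Under the hypergraph planted clique conjecture, for every $\epsilon\in(0,1/2)$, $n^{1/2-\epsilon}$ irrelevant attributes do not suffice for monotone disjunctions in the QU model.*

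**Proof:** Identify an instance with its set $U$ of ones. The disjunction $f_T$ whose set of irrelevant variables is $T$ satisfies $f_T(U)=0$ exactly when $U\subseteq T$. Suppose that a learner succeeds in time $n^c$ whenever $|T|\ge j=\lceil n^{1/2-\epsilon}\rceil$.

We use a hypergraph to answer the small queries. We cannot answer large queries inside $T$. However, we place $T$ inside a larger set $R$ that we know, so that such a query can be noticed and used as evidence of a clique.

Put $d=\lceil(c+1)/\epsilon\rceil$, and fix $t$ with $2^{-t}\le\eta$. Let $\ell=\lceil\log n\rceil$, $N=(\ell+1)\lceil n^{1-\epsilon}\rceil$ and $K=2(\ell+1)j$. Then $K\le N^{1/2-\delta}$ for some $\delta>0$ and all large $n$. Split the vertices into equal parts $V_0,\ldots,V_\ell$. An *anchor* is a list of $t$ disjoint ordered $d$-element subsets of $V_0$. For each anchor and each $i=1,\ldots,\ell$, perform the following experiment.

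Identify $V_i$ with a uniformly random set $R$ of $|V_i|$ variables. Call a nonempty $U\subseteq R$ with $|U|<d$ *marked* if, for each set in the anchor, its first $d-|U|$ elements together with $U$ form an edge. The empty set is always marked. Run the learner for $n^c$ steps, and answer repeated queries as before. Answer a new query $U$ with 0 with probability

- $1-\eta$, if $U$ is marked;
- $(\eta-2^{-t}(1-\eta))/(1-2^{-t})$, if $U\subseteq R$, $|U|<d$, and $U$ is not marked;
- $\eta$, otherwise.

Thus a set that is marked with probability $2^{-t}$ is answered 0 with probability exactly $\eta$. The experiment is a *hit* if some query, or the set of variables $v$ for which the output hypothesis is 0 on $\{v\}$, is a subset of $R$ of size at least $d$. Our test reports a clique if, for some anchor, at least half of the $\ell$ experiments are hits. It runs in polynomial time.

For a fixed anchor, different nonempty sets $U$ examine different edges. Under $\mathcal G_d(N)$ the $\ell$ experiments are therefore independent, and in each the answers are independent of $R$. So a hit has probability at most $(n^c+1)(|R|/n)^d=O(1/n)$. The test reports a clique with probability at most $N^{td}\,2^\ell\,O(1/n)^{\ell/2}=o(1)$.

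Under $\mathcal G_d(N,K)$, every part contains at least $j$ clique vertices with probability $1-o(1)$. Condition on such a clique, and take an anchor inside it. In experiment $i$, let $T\subseteq R$ correspond to the clique vertices of $V_i$. Subsets of $T$ of size below $d$ are marked. The other subsets of $R$ of size below $d$ are marked independently with probability $2^{-t}$.

The answers are thus distributed exactly as those of a noisy oracle for $f_T$, except on subsets of $T$ of size at least $d$. Querying such a subset is a hit, and so is outputting $f_T$. Each of the $\ell$ independent experiments is therefore a hit with probability at least $9/10$. The test reports a clique with probability $1-o(1)$, contradicting the conjecture. □
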